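# A Note on the Exceptional Sets of Nonparametric DEA Efficiency Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of convergence of a DEA efficiency score varies along the frontier. We ask how large the slow part of the frontier can be. The production set is convex with free disposal, has $p$ inputs and $q$ outputs, and is sampled with a density that is locally bounded below at the frontier. We study input-oriented scores of units with positive inputs and interior outputs. For every $s\in[0,p+q-1]$, and all degrees of smoothness between 1 and 2 in the inputs and in the outputs, we find the largest exponent $r(s)$ such that the rate $n^{-r(s)}$ is guaranteed outside a set of input mixes and output levels of $s$-dimensional Hausdorff measure zero. When no smoothness is assumed, $1/r(s)=p+q-\lfloor s\rfloor/2-\{s\}/(1+\{s\})$, where $\{s\}$ is the fractional part of $s$. Under the same assumptions, no other estimator can guarantee a faster rate outside sets of that size.

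## 1 Introduction

Data Envelopment Analysis (DEA), which goes back to Farrell (1957) and Charnes *et al.* (1978), compares a production unit with the convex hull of $n$ observed units. Kneip, Park and Simar (1996) bound its error in terms of the smoothness $\gamma$ of the frontier in the $q$ outputs and its smoothness $\nu$ in the $p$ inputs. For a frontier with kinks their rate is $n^{-1/(p+q)}$. The journal version (1998) reaches $n^{-2/(p+q+1)}$ for smooth frontiers, the setting of the later limit theory of Gijbels *et al.* (1999) and Kneip, Simar and Wilson (2008, 2015).

A rate that holds at every point is dictated by the worst point. But a convex frontier can bend only by a finite total amount, so it cannot be rough everywhere. This raises the question studied here: **given a rate between these two extremes, how large can the set be on which DEA fails to achieve it?**

We measure size by Hausdorff measure $\mathcal H^s$, in the space of input mixes and output levels, which has dimension $m=p+q-1$. We assume convexity, free disposal and a density locally bounded below at the frontier, and we consider units with positive inputs and interior outputs. If no smoothness is assumed, the error is $\mathcal O_P(n^{-r(s)})$ at $\mathcal H^s$-almost every point, where

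$$\frac1{r(s)}=p+q-\frac{\lfloor s\rfloor}{2}-\frac{\{s\}}{1+\{s\}},\qquad 0\le s\le m. \tag{1.1}$$

For general $\gamma,\nu\in[1,2]$, the exponent is given by a small explicit linear program. In every case it is the best possible, for DEA and for any other estimator.

The two ends of the range are familiar. At $s=0$, (1.1) is the rate of Kneip *et al.* (1996). The rate at $s=m$ is the one expected from Alexandrov's theorem on second derivatives, and for uniform samples it underlies the work of Schütt (1994). Our contribution is the sharp law between them. It is also known that a random convex hull is governed by the probabilities of caps: see Bárány and Larman (1988) for volume, Brunel (2019) for Hausdorff distance, and Hayakawa *et al.* (2023) for a given point. These results do not determine the dimension of the set of points with small caps.

Two results on convex functions come closest. Buczolich and Seuret (2018) show that the pointwise Hölder exponent is at most $\alpha\in[1,2]$ on a set of dimension at most $m+\alpha-2$. For $p=q=1$ this suggests (1.1). In general, however, the Hölder exponent records only the worst direction, and it does not distinguish between dimensions below $m-1$. Mooney (2015, Theorem 3.1 and Remark 3.4) shows, for integer $k$, that the points at which all sections of small height $h$ have volume $O(h^{(m+k)/2})$ form an $\mathcal H^{m-k}$-null set. We borrow his devices of adding a quadratic and of comparing a section with a set of slopes. His covering by balls of radius $\sqrt h$ would lead here to $1/r=p+q-s/2$. This agrees with (1.1) for integer $s$ and is weaker for every other $s$. To obtain the sharp exponent, and to account for $\gamma$ and $\nu$, we make the covering selection in the space of slopes and keep track of the shape of each section.

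Sections 2 and 3 give the notation and the assumptions. Section 4 proves the rates, and Section 5 proves that they cannot be improved. Section 6 contains some final remarks.

## 2 Frontiers and DEA Estimators

### 2.1 The Frontier Model

Let $\Psi\subset\mathbb R_+^{p+q}$, with $p,q\ge1$, be the set of feasible pairs $(x,y)$ of inputs and outputs. Let $\mathcal D$ be its projection on the outputs. The input efficiency of $(x,y)$ is

$$\theta(x,y)=\inf\{\theta>0\mid(\theta x,y)\in\Psi\}. \tag{2.1}$$

We consider units in $\Omega=(0,\infty)^p\times\operatorname{int}\mathcal D$, and we call $\mathcal F=\{(x,y)\in\Omega\mid\theta(x,y)=1\}$ the frontier. With $\omega(x)=x_1+\dots+x_p$, define the *position* of a unit as

$$\zeta(x,y)=\big(x_1/\omega(x),\dots,x_{p-1}/\omega(x),\,y\big)\in\mathbb R^m,\qquad m=p+q-1. \tag{2.2}$$

The input shares play the role of the polar angles in Kneip *et al.* (1996). The set of positions is $\mathcal Z=\zeta(\Omega)$.

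### 2.2 The DEA Approach

Given observations $(X_i,Y_i)$, $i=1,\dots,n$, let

$$\widehat\Psi=\Big\{(x,y)\in\mathbb R_+^{p+q}\ \Big|\ x\ge\sum w_iX_i,\ y\le\sum w_iY_i\ \text{ for some } w_i\ge0,\ \sum w_i=1\Big\}. \tag{2.3}$$

The DEA score $\hat\theta$ is defined by (2.1) with $\widehat\Psi$ in place of $\Psi$, and $\inf\emptyset=\infty$. Both scores are homogeneous of degree $-1$ in $x$. Hence the relative error

$$\Delta_n(\zeta)=\hat\theta(x,y)/\theta(x,y)-1 \tag{2.4}$$

depends on the unit only through its position. A rate for $\Delta_n(\zeta)$ is a rate for $\hat\theta-\theta$ at every unit with position $\zeta$.

## 3 The Statistical Model

**Assumption A1.** *$\Psi$ is closed and convex, $\mathcal D$ has interior points, and $(0,y)\notin\Psi$ for $y\ne0$. If $(x,y)\in\Psi$, $x'\ge x$ and $0\le y'\le y$, then $(x',y')\in\Psi$.*

Thus $0<\theta<\infty$ on $\Omega$, and each position belongs to exactly one point of $\mathcal F$.

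**Assumption A2.** *The observations are i.i.d. with a density on $\Psi$. Each point of $\mathcal F$ has a neighbourhood in $\Psi$ on which this density is bounded away from zero.*

Fix $\gamma,\nu\in[1,2]$.

**Assumption A3.** *If $\gamma>1$, then $\nabla_y\theta$ exists on $\Omega$ and is Hölder continuous in $y$ with exponent $\gamma-1$. If $\nu>1$, then $\nabla_x\theta$ exists on $\Omega$ and is Hölder continuous in $x$ with exponent $\nu-1$. The Hölder constants are uniform on compact subsets of $\Omega$.*

This is a local form of Assumptions A5 and A6 of Kneip *et al.* (1996). For $\gamma=\nu=1$ it assumes nothing.

## 4 The Convergence Theorem

Let $\beta_1\le\dots\le\beta_m$ be the ordered list consisting of $q$ copies of $1/\gamma$ and $p-1$ copies of $1/\nu$. For $s\in[0,m]$ put $\tau_i=\min\{1,(s-i+1)_+\}$, so that $\sum_{i=1}^m\tau_i=s$. Define

$$\kappa(s)=\max\Big\{\sum_{i=1}^m k_i\ \Big|\ \tfrac12\le k_i\le\beta_i,\ \ \sum_{i=1}^m(1+\tau_i)k_i\le m\Big\},\qquad r(s)=\frac1{1+\kappa(s)}. \tag{4.1}$$

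The weights $1+\tau_i$ are nonincreasing in $i$. So (4.1) is solved by starting from $k_i=1/2$ and raising $k_m,k_{m-1},\dots$ in turn as far as the constraints allow. For $\gamma=\nu=1$ this gives $k_i=1/(1+\tau_i)$, and hence (1.1). For all $\gamma$ and $\nu$,

$$r(0)=\frac1{1+q/\gamma+(p-1)/\nu},\qquad r(m)=\frac2{p+q+1}. \tag{4.2}$$

We shall use the following inequality, valid for every $k\in\prod_i[1/2,\beta_i]$:

$$\sum k_i\le\kappa(s)+\Big(\sum(1+\tau_i)k_i-m\Big)_+ . \tag{4.3}$$

To see it, move $k$ towards $(1/2,\dots,1/2)$ until it becomes feasible. Since the weights are at least 1, $\sum k_i$ drops by no more than the last term of (4.3).

**Theorem 1.** *Under Assumptions A1 to A3, the following hold for every $s\in[0,m]$.*

*(1) For $\mathcal H^s$-almost every $\zeta\in\mathcal Z$, we have $\Delta_n(\zeta)=\mathcal O_P(n^{-r(s)})$.*

*(2) Let $\Pi$ be a probability measure with compact support in $\mathcal Z$ that gives mass at most $C_0\rho^s$ to every ball of radius $\rho$. Then there are $C,\delta_0>0$ such that, for all $n$ and $0<\delta\le\delta_0$,*

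$$\int P\big(\Delta_n(\zeta)>\delta\big)\,d\Pi(\zeta)\le\frac{C}{n\,\delta^{1/r(s)}} .$$

Since $\mathcal H^0$ is counting measure, the rate $n^{-r(0)}$ holds at every position.

**Proof.** Write $\kappa=\kappa(s)$, and let $|S|$ denote the volume of a set $S$. We use two classical facts about convex bodies in $\mathbb R^d$ (see Schneider (2014)).

* (John) If $T=-T$, there is a centred ellipsoid $J$ with $J\subset T\subset\sqrt d\,J$.
* (Minkowski) If $S$ has centroid 0, then $-S\subset dS$. In particular, $|S-S|\le(d+1)^d|S|$ for every convex body $S$.

*Step 1: a convex chart.* Let $e=(1,\dots,1)/\sqrt p$. Write $x=u+te$ with $u\perp e$, and put $z=(u,y)\in\mathbb R^m$. Over $e^\perp\times\operatorname{int}\mathcal D$, the set $\Psi$ is the epigraph of

$$g(z)=\min\{t\mid(u+te,y)\in\Psi\}.$$

This function is finite and convex, hence locally Lipschitz. A point of $\Omega$ is interior to $\Psi$ exactly when $\theta<1$, and outside $\Psi$ exactly when $\theta>1$. By homogeneity, $\theta$ is therefore continuous on $\Omega$. The frontier $\mathcal F$ is the graph of $g$ over an open set $Z$, and the map $z\mapsto\zeta$ is a locally Lipschitz homeomorphism of $Z$ onto $\mathcal Z$.

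Fix concentric closed balls $B\subsetneq B'\subset Z$. In this proof, the constants $c,C>0$ may depend on these balls, on $s$ and on the model, but on nothing else. Extend $g$ from $B'$ to a convex Lipschitz function $\bar g$ on $\mathbb R^m$, by taking the supremum of the affine functions that support $g$ at points of $B'$. Put $G(z)=\bar g(z)+\|z\|^2$.

For a slope $\xi\in\mathbb R^m$, let $z_\xi$ minimize $G(z)-\xi\cdot z$, and define

$$D_\xi(z)=G(z)-G(z_\xi)-\xi\cdot(z-z_\xi),\qquad S(\xi,h)=\{z\mid D_\xi(z)\le h\}.$$

Since $D_\xi(z)\ge\|z-z_\xi\|^2$, the *section* $S(\xi,h)$ lies within $\sqrt h$ of $z_\xi$. Fix $h_0\in(0,1)$ such that $3\sqrt{h_0}$ is less than the difference of the two radii. Call a section *admissible* if $0<h\le h_0$ and it meets $B$. It then lies in $B'$, and $\|\xi\|\le C$.

*Step 2: the shape of a section.* Let $S=S(\xi,h)$ be admissible. Let $a_1\ge\dots\ge a_m$ be the semi-axes of the John ellipsoid of $S-S$. We claim that

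$$c\,h^{\beta_i}\le a_i\le2h^{1/2},\qquad i=1,\dots,m. \tag{4.4}$$

The upper bound is clear. For the lower bound, let $(x,y)$, with $x=u+te$, be the frontier point over $z=z_\xi$. Put

$$d(v)=G(z+v)+G(z-v)-2G(z)=D_\xi(z+v)+D_\xi(z-v).$$

If $d(v)\le h$, then $v\in S-S$. Consider the subspaces

$$U=e^\perp\times\{0\},\qquad V=\{((\lambda\cdot b)u,\,b)\mid b\in\mathbb R^q\},$$

where $\lambda=\nabla_y\theta(x,y)$ if $\gamma>1$, and $\lambda=0$ otherwise. The Lipschitz property of $g$ gives $\theta(x,y+b)\le1+C\|b\|$ for small $b$, so $\|\lambda\|\le C$. We show that, for $\|v\|\le c$,

$$d(v)\le C\|v\|^\gamma\ \text{ on }V,\qquad d(v)\le C\|v\|^\nu\ \text{ on }U. \tag{4.5}$$

The quadratic part of $G$ contributes only $2\|v\|^2$, so it suffices to consider $g$. An inequality with exponent 1 follows from the Lipschitz property.

If $\gamma>1$, then $\theta(x,y\pm b)\le1\pm\lambda\cdot b+C\|b\|^\gamma$. By free disposal, the point $((1\pm\lambda\cdot b)x+C\|b\|^\gamma e,\ y\pm b)$ is in $\Psi$. For $v=((\lambda\cdot b)u,b)$ this says that $g(z\pm v)\le(1\pm\lambda\cdot b)t+C\|b\|^\gamma$. Adding the two inequalities gives the first bound.

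If $\nu>1$, the vector $\theta_x=\nabla_x\theta(x,y)$ has nonpositive entries and satisfies $\theta_x\cdot x=-1$. Hence $|\theta_x\cdot e|\ge\|\theta_x\|/\sqrt p>0$. For $v\perp e$, put $v'=v-(\theta_x\cdot v)e/(\theta_x\cdot e)$. Then $\theta_x\cdot v'=0$ and $\|v'\|\le C\|v\|$, so $\theta(x\pm v',y)\le1+C\|v\|^\nu$. As before, $g(u\pm v,y)\le t\pm v'\cdot e+C\|v\|^\nu$, which gives the second bound.

By (4.5), $S-S$ contains a centred ball of radius $ch^{1/\gamma}$ in $V$ and one of radius $ch^{1/\nu}$ in $U$. Every $v\in\mathbb R^m$ is a sum of vectors of $U$ and $V$ with norms at most $C\|v\|$. So $S-S$ also contains an $m$-dimensional ball of radius $ch^{\beta_m}$. An ellipsoid that contains a centred $i$-dimensional ball of radius $\rho$ has $i$-th semi-axis at least $\rho$. This proves (4.4).

*Step 3: thin sections cover a small set.* Call an admissible section *$\epsilon$-thin* if $|S(\xi,h)|\le\epsilon h^\kappa$. Let $\Sigma_\epsilon$ be the union of all $\epsilon$-thin sections, of all heights. We claim that, for every $\epsilon>0$,

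$$\Sigma_\epsilon\text{ is covered by countably many balls whose radii satisfy }\sum_l\rho_l^{\,s}\le C\epsilon. \tag{4.6}$$

Since $\Sigma_\epsilon\subset B'$, we may suppose $\epsilon$ small. To an $\epsilon$-thin section $S=S(\xi,h)$ attach the set of slopes

$$K=\{\xi'\mid\ |(\xi'-\xi)\cdot v|\le h/2\ \text{ for all }v\in S-S\}.$$

By John's inclusions, $|K|\ge ch^m/\prod a_i$, and $\|\xi'-\xi\|\le h/(2a_m)\le C$ on $K$. So all the sets $K$ lie in one fixed ball.

By (4.4), there are $k_i\in[1/2,\beta_i]$ with $ch^{k_i}\le a_i\le Ch^{k_i}$. Since $\prod a_i\le C|S|$, thinness gives $h^{\sum k_i-\kappa}\le C\epsilon<1$. Thus $\sum k_i>\kappa$, and (4.3) yields $\sum(1+\tau_i)k_i-m\ge\sum k_i-\kappa$. It follows that $\prod a_i^{1+\tau_i}\le C\epsilon h^m$, and so

$$\prod a_i^{\tau_i}\le C\epsilon\,|K|. \tag{4.7}$$

The left side is the singular value function of Falconer (1988). Let $j\le m-1$ be an integer with $j\le s\le j+1$ and $j\geq 0$. The enlarged section $S^*=z_\xi+7(S-S)$ lies in a box with sides $Ca_i$. It can therefore be covered by $C\prod_{i\le j}(a_i/a_{j+1})$ balls of radius $a_{j+1}$. The $s$-th powers of these radii add up to at most $C\prod a_i^{\tau_i}$.

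Next we show that, for $\xi'\in K$,

$$S(\xi',h/2)\subset S\subset S(\xi',3h/2). \tag{4.8}$$

We use the identity

$$D_{\xi'}(z)-D_{\xi'}(z')=D_\xi(z)-D_\xi(z')-(\xi'-\xi)\cdot(z-z').$$

For $z\in\partial S$ and $z'=z_\xi$, the right side is at least $h/2$. By convexity along rays from $z_\xi$, we get $D_{\xi'}>h/2$ outside $S$. This is the first inclusion, and it shows that $z_{\xi'}\in S$. Taking $z\in S$ and $z'=z_{\xi'}$ now gives the second.

Suppose that two sections $S_1,S_2$ have heights $h_2\le2h_1$, and that $K_1$ and $K_2$ share a point $\xi'$. By (4.8) and the convexity of $D_{\xi'}$,

$$S_2\subset S(\xi',3h_1)\subset z_{\xi'}+6\big(S(\xi',h_1/2)-z_{\xi'}\big)\subset S_1^*. \tag{4.9}$$

This is a counterpart, for slopes, of the engulfing property of Macbeath regions in Ewald *et al.* (1970).

We now make a Vitali selection. For $l=0,1,\dots$ in turn, consider the $\epsilon$-thin sections with $2^{-l-1}h_0<h\le2^{-l}h_0$. Choose among them a maximal family whose sets $K$ are disjoint from each other and from those already chosen. By maximality and (4.9), the enlargements $S^*$ of the chosen sections cover $\Sigma_\epsilon$. Their sets $K$ are disjoint subsets of a fixed ball, so $\sum|K|\le C$. Summing (4.7) proves (4.6).

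*Step 4: the error outside $\Sigma_\epsilon$.* Let $z\in B\setminus\Sigma_\epsilon$ have frontier point $(x,y)$ and position $\zeta$. We claim that, for $0<\delta\le\delta_0$, with $\delta_0$ independent of $z$ and $\epsilon$,

$$P(\Delta_n(\zeta)>\delta)\le2^{m+1}\exp(-c\,\epsilon\,n\,\delta^{1+\kappa}). \tag{4.10}$$

We use a section centred at $z$, as in Caffarelli (1992). For small $h>0$, let $\ell_\xi(z')=G(z)+h+\xi\cdot(z'-z)$. The function $\xi\mapsto\int(\ell_\xi-G)_+$ is finite and differentiable, and it tends to infinity with $\|\xi\|$. Its gradient is $\int_{\{G\le\ell_\xi\}}(z'-z)\,dz'$. At a minimizer $\xi$, the body $S=\{G\le\ell_\xi\}$ therefore has centroid $z$.

We have $S=S(\xi,H)$, where $H=\max(\ell_\xi-G)\ge h$. By Minkowski's inclusion, $z-(z_\xi-z)/m\in S$. The concavity of $\ell_\xi-G$ then gives $H\le(m+1)h$. So $S$ is admissible for small $h$. It contains $z\notin\Sigma_\epsilon$, and hence $|S|>\epsilon h^\kappa$. The symmetric body $M=(S-z)\cap(z-S)$ contains $(S-z)/m$, so $|M|\ge c\epsilon h^\kappa$.

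For $v\in M$ we have $g(z+v)\le g(z)+h+(\xi-2z)\cdot v$. Thus $\Psi$ contains the prism

$$T=\big\{\big(z+v,\ g(z)+2h+(\xi-2z)\cdot v+t\big)\ \big|\ v\in M,\ |t|\le h\big\}.$$

This prism is symmetric about $(z,g(z)+2h)$ and has volume at least $c\epsilon h^{1+\kappa}$. It lies within $C\sqrt h$ of $(x,y)$. By A2 and compactness, the density is at least $c$ on $T$ when $h$ is small.

Cut the John ellipsoid of $T$ into $2^{m+1}$ orthants along its axes. Each has probability at least $c\epsilon h^{1+\kappa}$. If each contains an observation, no hyperplane strictly separates the centre from the sample. Then $(x+2he,y)\in\widehat\Psi$, and so $\Delta_n(\zeta)\le2h/\min_ix_i$. Taking $h=c\delta$ gives (4.10).

*Step 5: conclusion.* By (4.6), the set $\bigcap_{\epsilon>0}\Sigma_\epsilon$ is $\mathcal H^s$-null. At every other point of $B$, (4.10) holds for some $\epsilon>0$ and gives the rate $n^{-r(s)}$. Countably many balls $B$ cover $Z$, and $z\mapsto\zeta$ is Lipschitz on each. This proves (1).

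For (2), finitely many balls suffice. By (4.6), the positions of the points of $B\cap\Sigma_\epsilon$ have outer $\Pi$-measure at most $C\epsilon$. Put $\epsilon_l=2^l/(n\delta^{1+\kappa})$. Bound the probability by 1 on $\Sigma_{\epsilon_0}$, and by (4.10) outside $\Sigma_{\epsilon_l}$. The contribution of $B$ to the integral is then at most

$$C\epsilon_0+C\sum_{l\ge0}\epsilon_{l+1}\exp(-c2^l)\le C\epsilon_0 .$$

This proves (2). ∎

For example, take $p+q=3$ and assume no smoothness. The exponents are as follows.

| $s$ | 0 | 1/2 | 1 | 3/2 | 2 |
|---|---|---|---|---|---|
| $r(s)$ | 1/3 | 3/8 | 2/5 | 6/13 | 1/2 |

The theorem also applies to families of units that a statement for Lebesgue-almost every position would miss. Again assume no smoothness. For *every* fixed $y\in\operatorname{int}\mathcal D$, the choice $s=p-1$ gives the rate $n^{-2/(p+2q+1)}$ at almost every input mix. For *every* fixed positive input mix, the choice $s=q$ gives the rate $n^{-2/(2p+q)}$ at almost every $y\in\operatorname{int}\mathcal D$.

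## 5 The Sharpness Theorem

By an estimator $\tilde\theta_n(x,y)$ we mean any jointly measurable function of the unit and the sample.

**Theorem 2.** *Let $\gamma,\nu\in[1,2]$ and $s\in[0,m]$.*

*(1) There exist a model satisfying A1 to A3, a compact set $E\subset\mathcal Z$ with $\mathcal H^s(E)>0$, and $c>0$, such that*

$$\inf_{\zeta\in E}P\big(\Delta_n(\zeta)\ge c\,n^{-r(s)}\big)\ge c$$

*for infinitely many $n$. If $\gamma=\nu=1$, this can be achieved for all large $n$.*

*(2) Let $\tilde\theta_n$ be any sequence of estimators, and let $\epsilon_n>0$ tend to zero. There exist a model satisfying A1 to A3 and a set of units in $\Psi\cap\Omega$, whose positions have positive $\mathcal H^s$-measure, at each of which $\tilde\theta_n-\theta$ is not $\mathcal O_P(\epsilon_nn^{-r(s)})$.*

In both parts the model is fixed and does not vary with $n$.

**Proof.** In this proof, constants depend only on $p,q,\gamma,\nu$ and $s$. We replace the coordinates (2.2) by $2px_i/\omega(x)-1$ and $y_j-1$. We order them so that the $i$-th has exponent $\beta_i$, which is $1/\nu$ for a share and $1/\gamma$ for an output. This affine change preserves $\mathcal H^s$-null sets. The cube $[0,1]^m$ now consists of positions with positive inputs and $y\in[1,2]^q$.

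*Step 1: from convex functions to production sets.* Let $\mathcal C$ be the class of convex functions $\varphi$ on $\mathbb R^m$ for which $|\varphi(0)|$ and the Lipschitz constant are at most $\Lambda$. The constant $\Lambda$ is chosen large enough for all the functions used below. Call $\varphi$ *regular* if the following two conditions hold, each being void when its exponent is zero:

* its gradient in the outputs is $(\gamma-1)$-Hölder in the outputs, uniformly in the shares;
* its gradient in the shares is $(\nu-1)$-Hölder in the shares, uniformly in the outputs.

Define $\bar\omega$ by $\log(1+\bar\omega)=q\exp(3)+1$, and let

$$R=\{x\ge0\mid\tfrac12\le\omega(x)\le\bar\omega\}\times[0,3]^q,\qquad F(x,y)=\sum_j\exp(y_j)-\sum_i\log(1+x_i).$$

On the compact convex set $R$, the Hessian of $F$ is at least $cI$. Its derivatives in $x$ are at most $-c$, and its derivatives in $y$ are at least 1. Also $F\ge1/2$ where $\omega=1/2$, and $F\le-1$ where $\omega=\bar\omega$.

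The map $\zeta$ is smooth on $R$, and each $\varphi\in\mathcal C$ is a supremum of affine functions with slopes at most $\Lambda$. We can therefore fix $\alpha>0$ so small that, for every $\varphi\in\mathcal C$, the function $F+\alpha\,\varphi\circ\zeta$ is convex on $R$, nonincreasing in $x$ and nondecreasing in $y$. We also require $|\alpha\,\varphi\circ\zeta|\le1/4$ on $R$.

Let $R_\varphi$ be the part of $R$ where $F+\alpha\,\varphi\circ\zeta\le0$. Let $\Psi_\varphi$ be its free disposal hull in $\mathbb R_+^{p+q}$, and let $P_\varphi$ be the uniform law on $R_\varphi$. By monotonicity, $\Psi_\varphi\cap R=R_\varphi$. The frontier lies in $\{1/2<\omega<\bar\omega\}$, and A1 and A2 hold.

Along each input ray, $F$ has a derivative in $\omega$ between $-1$ and $-c$. By the implicit function theorem, the efficiency score of $\Psi_\varphi$ is

$$\theta_\varphi(x,y)=\frac{W(\zeta,\varphi(\zeta))}{\omega(x)},\qquad c\le\frac{\partial W(\zeta,t)}{\partial t}\le C, \tag{5.1}$$

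where $W$ is smooth and does not depend on $\varphi$. Hence A3 holds whenever $\varphi$ is regular. Finally, $|R_\varphi|\ge c$, and the coordinates $(\zeta,\omega)$ have a bounded Jacobian on $R$. So (5.1) gives

$$\|P_\varphi-P_{\varphi'}\|_{TV}\le C\int|\varphi-\varphi'|,\qquad\varphi,\varphi'\in\mathcal C. \tag{5.2}$$

*Step 2: the slow set.* Let $(k_1,\dots,k_m)$ attain the maximum $\kappa$ in (4.1), and let $\mathcal L=\{2^j\mid j\in\mathbb Z\}$. Put $N_i(0)=0$ and

$$N_i(l)=(1-k_i)L+(l-k_iL)_+\qquad\text{for }L/2\le l\le L,\ \ L\in\mathcal L .$$

The definitions agree at the endpoints, and $N_i$ is nondecreasing and 1-Lipschitz. Moreover,

$$N_i(l)\ge(1/k_i-1)\,l,\qquad\sum_iN_i(l)\ge sl,\qquad N_i(k_iL)=(1-k_i)L\ \ (L\in\mathcal L). \tag{5.3}$$

The first inequality follows from $t_+\ge(1/k_i-1)t$. The second follows from $t_+\ge\tau_it$ and the constraint in (4.1). If $\gamma=\nu=1$, we take instead $k_i=1/(1+\tau_i)$, $N_i(l)=\tau_il$ and $\mathcal L=(0,\infty)$. Then (5.3) still holds.

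Let $\mu_i$ be the law of $\sum_{l\ge1}d_l2^{-l}$, where the digits $d_l$ are independent. The digit $d_l$ is a fair bit if $\lfloor N_i(l)\rfloor>\lfloor N_i(l-1)\rfloor$, and it is zero otherwise. Among the first $l$ digits, exactly $\lfloor N_i(l)\rfloor$ are random. Hence, for real $l\ge0$, an interval of radius $2^{-l}$ has mass at most $C2^{-N_i(l)}$. If it is centred in the support of $\mu_i$, it has mass at least $2^{-N_i(l)-1}$.

Let $\mu=\mu_1\otimes\dots\otimes\mu_m$, and let $E\subset[0,1]^m$ be its support. By (5.3) and $k_i\le\beta_i$,

$$\mu_i(I)\le C|I|^{1/\beta_i-1}\ \text{ for every interval }I,\qquad\mu(\text{ball of radius }\rho)\le C\rho^s. \tag{5.4}$$

In particular, every set of positive $\mu$-measure has positive $\mathcal H^s$-measure. For $L\in\mathcal L$ put

$$h=2^{-L},\qquad a_i=h^{k_i},\qquad n=\lceil h^{-1-\kappa}\rceil. \tag{5.5}$$

The last relation in (5.3) gives

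$$\mu_i([\zeta_i-a_i,\zeta_i+a_i])\ge\frac h{2a_i},\qquad\zeta\in E. \tag{5.6}$$

Define

$$\varphi(\zeta)=\sum_{i=1}^m\int|\zeta_i-t|\,d\mu_i(t). \tag{5.7}$$

A similar sum, with one Cantor-type term, appears in Mooney (2015, Section 4). When $\beta_i<1$, we have $\partial_i\varphi=2\mu_i((-\infty,\zeta_i])-1$. So (5.4) shows that $\varphi$ is regular.

*Step 3: proof of (1).* We use the model $(\Psi_\varphi,P_\varphi)$. Fix $\zeta\in E$ and a large $L\in\mathcal L$. By (5.6), there are measures $\mu_i'\le\mu_i$ of mass $h/(2a_i)$ on $[\zeta_i-a_i,\zeta_i+a_i]$. Let $\varphi'$ be the function (5.7) built from the $\mu_i'$. Then

$$\varphi'(\zeta+v)-\varphi'(\zeta)\ge\sum_i\frac h{2a_i}\big(|v_i|-2a_i\big).$$

The function $\varphi-\varphi'$ is convex. Let $\xi$ be a subgradient of it at $\zeta$, so that $|\xi_i|\le1$. The affine function $\ell(\zeta+v)=\varphi(\zeta)+h+\xi\cdot v$ satisfies

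$$(\ell-\varphi)(\zeta+v)\le h\Big(m+1-\frac12\sum_i\frac{|v_i|}{a_i}\Big).$$

Hence $\varphi^+=\max(\varphi,\ell)$ belongs to $\mathcal C$, and $\int(\varphi^+-\varphi)\le Ch\prod a_i=Ch^{1+\kappa}\le C/n$.

By (5.2), all $n$ observations lie in $\Psi_{\varphi^+}$ with probability at least $(1-C/n)^n\ge c$. In that event $\widehat\Psi\subset\Psi_{\varphi^+}$, so $\hat\theta\ge\theta_{\varphi^+}$. Since $\varphi^+(\zeta)=\varphi(\zeta)+h$, (5.1) gives $\Delta_n(\zeta)\ge ch\ge cn^{-r(s)}$. This holds for all large $n$ of the form (5.5). When $\mathcal L=(0,\infty)$, every $n\ge2$ has that form.

*Step 4: proof of (2).* We randomize the model at infinitely many scales, as in the individual lower bounds of Antos *et al.* (2000). Choose $L_j\in\mathcal L$ increasing to infinity so fast that the values $h_j,n_j$ in (5.5) satisfy $\epsilon_{n_j}\le4^{-j}$.

Fix $j$, and write $h,a_i$ for the corresponding scales. Partition $\mathbb R^m$ into a grid of boxes with sides $a_i$, and let $\mathcal Q_j$ be the family of boxes that meet $E$. Let $\varphi_j$ be the convolution of $\varphi$ with the uniform law on $\prod[-3a_i,3a_i]$. It is regular with the same constants as $\varphi$. Its gradient is Lipschitz, and its Hessian is almost everywhere diagonal, with entries $\mu_i([\zeta_i-3a_i,\zeta_i+3a_i])/(3a_i)$. By (5.6), these entries are at least $h/(6a_i^2)$ on the tripled box $3Q$, for each $Q\in\mathcal Q_j$.

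Take a smooth $\chi\ge0$ that equals 1 on $[-1/2,1/2]^m$ and is supported in $(-3/2,3/2)^m$. For $Q\in\mathcal Q_j$ with centre $\zeta^Q$, and for $\sigma_Q\in\{0,1\}$, put

$$\psi_Q(\zeta)=c_0h\,\chi\Big(\frac{\zeta_1-\zeta^Q_1}{a_1},\dots,\frac{\zeta_m-\zeta^Q_m}{a_m}\Big),\qquad\varphi_{j,\sigma}=\varphi_j+\sum_{Q\in\mathcal Q_j}\sigma_Q\psi_Q .$$

At most $3^m$ bumps overlap at any point. So the Hessian of their sum is at least $-Cc_0\operatorname{diag}(h/a_i^2)$ on the tripled boxes, and it is zero elsewhere. For a small constant $c_0>0$, every $\varphi_{j,\sigma}$ is therefore convex. It belongs to $\mathcal C$ because $h\le a_i$.

These functions are also regular, uniformly in $j$ and $\sigma$. Indeed, for the output coordinates we have $a_i\ge a:=h^{1/\gamma}$. In those coordinates, the sum of the bumps has first derivatives bounded by $Ca^{\gamma-1}$ and second derivatives bounded by $Ca^{\gamma-2}$. Over a distance $\rho$, its gradient thus changes by at most $C\min(a^{\gamma-1},a^{\gamma-2}\rho)\le C\rho^{\gamma-1}$. The same argument applies to the shares, with $\nu$ in place of $\gamma$.

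Use separate variables $\sigma_Q$ at each level, and let

$$\varphi_\sigma=\sum_{j\ge1}2^{-j}\varphi_{j,\sigma}.$$

This function is regular and belongs to $\mathcal C$, so it defines a model satisfying A1 to A3. Write $P_\sigma$ and $\theta_\sigma$ for its law and its score. For $\zeta\in E$, let $(x_\zeta,y_\zeta)$ be the unit with position $\zeta$ and $\omega(x_\zeta)=\bar\omega$. It is feasible in all these models.

Let $\sigma'$ be obtained from $\sigma$ by flipping $\sigma_Q$ for the box $Q\in\mathcal Q_j$ that contains $\zeta$. By (5.1), the two scores of $(x_\zeta,y_\zeta)$ differ by at least $2c_12^{-j}h_j$, for a constant $c_1>0$. By (5.2), $\|P_\sigma-P_{\sigma'}\|_{TV}\le C/n_j$. For large $j$, the two samples of size $n_j$ can thus be coupled so that they coincide with probability at least $2c_2>0$. Define

$$\pi_j(\sigma,\zeta)=P_\sigma\big(|\tilde\theta_{n_j}(x_\zeta,y_\zeta)-\theta_\sigma(x_\zeta,y_\zeta)|\ge c_12^{-j}h_j\big).$$

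The coupling gives $\pi_j(\sigma,\zeta)+\pi_j(\sigma',\zeta)\ge2c_2$.

Now let the $\sigma_Q$ be independent fair bits, and draw $\zeta$ independently from $\mu$. The mean of $\pi_j$ is at least $c_2$ for large $j$. By the reverse Fatou lemma, so is the mean of $\limsup_j\pi_j$. Hence there is a fixed $\sigma$ for which $\limsup_j\pi_j(\sigma,\zeta)>0$ on a set of positive $\mu$-measure. This set has positive $\mathcal H^s$-measure. Since $2^{-j}h_j\ge2^j\epsilon_{n_j}n_j^{-r(s)}$, the error at each of the corresponding units is not $\mathcal O_P(\epsilon_nn^{-r(s)})$. ∎

The two theorems answer the question of the introduction.

**Corollary.** *Let $\gamma,\nu\in[1,2]$ and $r(0)<r^*\le2/(p+q+1)$. There is a unique $s^*$ with $r(s^*)=r^*$. Over all models satisfying A1 to A3, the supremum of the Hausdorff dimension of*

$$\{\zeta\in\mathcal Z\mid\Delta_n(\zeta)\text{ is not }\mathcal O_P(n^{-r^*})\}$$

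*equals $s^*$. For any other estimator, the corresponding supremum for the positions of the units at which this rate fails is at least $s^*$.*

**Proof.** Let $s<s'$. The feasible set in (4.1) shrinks as $s$ grows. Applying (4.3) at $s'$ to a maximizer for $s$ then gives $0\le\kappa(s)-\kappa(s')\le s'-s$. If $\kappa(s')<\kappa(0)$, a maximizer for $s'$ has some $k_i<\beta_i$ and satisfies the constraint for $s$ strictly, so $\kappa(s)>\kappa(s')$. Hence $s^*$ exists and is unique.

Theorem 1 bounds the dimension by $s^*$. For each $s<s^*$, Theorem 2(2) with $\epsilon_n=n^{r(s)-r^*}$ gives a model in which the dimension is at least $s$. ∎

When no smoothness is assumed, $s^*$ has a closed form. Write $2(p+q-1/r^*)=j+t$, with $j$ an integer and $0\le t<1$. Inverting (1.1) gives $s^*=j+t/(2-t)$.

## 6 Conclusions

Under Assumptions A1 to A3, we have found the exact trade-off between the speed of convergence of input-oriented DEA scores and the size of the set on which that speed may fail. Smoothness determines the guaranteed rate at the worst point. Its influence fades as larger exceptional sets are allowed, and it vanishes at $s=p+q-1$. DEA attains the best possible exponent for every $s$ at once, without knowing $s$, $\gamma$ or $\nu$.

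The examples explain the form of (1.1). When no smoothness is assumed, the worst frontier for dimension $s$ is smoothly curved in $\lfloor s\rfloor$ directions. If $s$ is not an integer, it has a singular bend on a Cantor set of dimension $\{s\}$ in one further direction. It has a kink in each of the remaining directions.

For general $\gamma$ and $\nu$, our lower bounds hold along a subsequence of sample sizes, which is enough to exclude a faster $\mathcal O_P$ rate. We have not determined whether equally large sets can be slow at every sample size in that case. Units with a zero input, or with outputs on the boundary of $\mathcal D$, are not covered.
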